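# Which Factor Strengths Can Be Estimated Without Sparsity? Exact Limits in Gaussian Vector and Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lam (2024) estimate the strength of a factor, the exponent $\alpha$ in $\sum_i a_i^2\asymp d^\alpha$, without assuming sparse loadings. This exponent does not separate local from non-local factors. The exponents of $\sum_i|a_i|^p$ for $p\ne2$ do, and we determine how far estimation without sparsity extends to them. We consider Gaussian models with bounded loadings, unknown weakly dependent noise, $T=d^\tau$ periods, and a fixed number of factors with strengths above $(1-\tau)/2$. For a weak factor whose strength is not tied with another, we find the exact limiting minimax error for every $p>0$. The exponent of order one is consistently estimable if and only if $\alpha\ge1/3$ and $\tau\ge2-2\alpha$. When $\alpha+\tau<1$, only even integer orders can be. If the nonzero loadings have comparable sizes, the exponent of their number is consistently estimable if and only if $\alpha+\tau\ge3/4$. We obtain the corresponding limits for matrix factor models with a sufficiently strong leading factor.

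*Key words and phrases:* Local and non-local factors; minimax lower bound; moment matching; matrix-valued time series.

## 1 Introduction

Factor models describe a high dimensional time series through a few common drivers:

$$x_t=Af_t+e_t,\qquad t\in[T],\tag{1}$$

where $x_t\in\mathbb R^d$ and $A=(a_1,\dots,a_r)$. Factor $j$ has strength $\alpha_j$ if $\|a_j\|_2^2\asymp d^{\alpha_j}$, and it is weak if $\alpha_j<1$. Strengths govern the accuracy of principal components (Bai and Ng, 2023; Fan et al., 2024).

A weak factor may be local, with loadings of order one on $d^{\alpha_j}$ series. It may also be non-local, with smaller loadings on more series. Bailey et al. (2021), Uematsu and Yamagata (2023) and Wei and Zhang (2023) assume sparsity and estimate strength by counting loadings. Chen and Lam (2024) remove this assumption, and suggest that some weak factors in New York taxi data are not localized. He et al. (2025) combine their method with transfer learning, and Bykhovskaya et al. (2025) give confidence intervals for signal strengths.

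These last three papers measure strength by a sum of squares, which says nothing about locality. Consider instead the *strength of order $p$*,

$$\alpha_j(p)=\log_d\sum_{i=1}^d|a_{ij}|^p,\qquad p>0 .$$

Order two is the realized strength of Chen and Lam. Order one is the definition of Chudik et al. (2011), and counting corresponds to $p\to0$. A local factor has $\alpha_j(p)\approx\alpha_j$ for all $p$, while an evenly spread factor has $\alpha_j(p)\approx1-p(1-\alpha_j)/2$.

In this paper we find the limiting minimax error for $\alpha_j(p)$, for every $p$. The setting is Gaussian, with bounded loadings, short memory, $T=d^\tau$, all strengths above $(1-\tau)/2$, and $\alpha_j$ not tied with another strength. The error is the largest of three explicit terms, caused by sampling noise, unknown cross-correlation and uncertainty about the rotation. It can be positive under all the conditions of Chen and Lam, so their freedom from sparsity does not carry over to other definitions of strength. When the nonzero loadings have comparable sizes, we also find exactly when the exponent of their number can be estimated. This can be possible even though no single loading is detectable.

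The closest earlier work concerns directly observed Gaussian means. Lepski et al. (1999), Cai and Low (2011) and Collier et al. (2020) study the additive risk of estimating norms. The special role of even orders, lower bounds by moment matching, and estimators that multiply independent copies all come from that literature. Its rates suggest where our sampling term vanishes. To our knowledge, the value of that term, the other two terms, and their attainment with latent factors are new.

We also use split-sample principal components, as Yata and Aoshima (2010) did for eigenvalues, and we claim no novelty at $p=2$. Wei and Zhang (2023) observed that weaker factors contaminate the estimated loadings of stronger ones more than the reverse. Our rotation term has the same asymmetry and binds every estimator.

Section 2 treats vector factor models and Section 3 matrix factor models. Section 4 evaluates the limits in examples. All proofs are in Section 5.

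## 2 Limits of Estimation in Vector Factor Models

Let $d\to\infty$ and $T=\lfloor d^\tau\rfloor$ with $\tau>0$. Fix $r$, exponents $1\ge\alpha_1\ge\dots\ge\alpha_r>0$, and a constant $K$ that is large enough in terms of $r$. Fix an index $j$ such that $\alpha:=\alpha_j<1$ and $\alpha_k\neq\alpha$ for $k\ne j$. We make the following assumptions on (1).

- **(A1)** (Loadings) *$A^\top A$ is diagonal, $K^{-1}d^{\alpha_k}\le\|a_k\|_2^2\le Kd^{\alpha_k}$, and $|a_{ik}|\le K$.*
- **(A2)** (Factors and noise) *$\{f_t\}$ and $\{e_t\}$ are independent, centred, stationary Gaussian processes with $\operatorname{Var}f_t=I_r$ and $K^{-1}I\preceq\operatorname{Var}e_t\preceq KI$. Their lag-$h$ autocovariances have operator norm at most $Ke^{-|h|/K}$.*
- **(A3)** (Model parameters) *$2\alpha_r+\tau>1$.*

Let $\mathcal P$ be this class of models. It imposes no sparsity on the loadings or on the noise covariance. Assumption (A3) is weaker than condition (V5) of Chen and Lam, which requires $2\alpha_r+\tau\ge1+\alpha_1$. Our lower bounds use observations that are independent over time and satisfy their conditions (V1)–(V3).

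By (A1) and Hölder's inequality, $\alpha_j(p)\ge L-o(1)$ and $\alpha_k(p)\le U_k+o(1)$, where

$$L=\min\{\alpha,\,1-p(1-\alpha)/2\},\qquad U_k=\max\{\alpha_k,\,1-p(1-\alpha_k)/2\}.$$

Write $p/2=q+\delta$ with $q$ an integer and $0\le\delta<1$, and let

$$\Phi(x)=(1-\delta)\max\Big\{1-\frac{2q}{p}(1-x),\frac12\Big\}+\delta\max\Big\{x,\frac12\Big\}.$$

The next formulas contain a parameter $\gamma$ that is needed in Section 3. In this section $\gamma=0$. Put $\omega=\tau+\gamma$ and

$$
\begin{aligned}
N&=\Phi(L+p\omega/2)-p\omega/2,\\
C&=(1-p/2)_+-p(\alpha/2+\gamma),\\
R&=\max_{k\ne j}\{U_k-p(\alpha_k-\alpha)_+\}-p\tau/2,
\end{aligned}
$$

with $R=-\infty$ if $r=1$. Finally, let

$$\Delta(p)=\tfrac12\big(\max\{N,C,R\}-L\big)_+ .$$

**Theorem 1.** *Under (A1)–(A3), the following hold for each $p>0$.*

*(a) There is an estimator $\hat\alpha$ such that $\sup_{\mathcal P}\mathbb P(|\hat\alpha-\alpha_j(p)|>\Delta(p)+\varepsilon)\to0$ for every $\varepsilon>0$.*

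*(b) For every estimator $\hat\alpha$ and every $\varepsilon>0$, $\liminf_d\sup_{\mathcal P}\mathbb P(|\hat\alpha-\alpha_j(p)|>\Delta(p)-\varepsilon)\ge1/2$.*

Estimators in both parts may depend on the exponents that define $\mathcal P$. When $\Delta(p)>0$, every estimator can miss $\sum_i|a_{ij}|^p$ by a power of $d$.

The term $N$ arises because loadings below $T^{-1/2}$ with random signs are seen only through their even power sums. The term $C$ arises because a small change in $a_j$ can be absorbed into the noise covariance. It does not depend on $T$. It does rely on the noise being restricted only in operator norm, as in Chen and Lam. The term $R$ arises because a small multiple of another column can be mixed into $a_j$ without being noticed.

**Corollary 1.** *Under (A1)–(A3), $\alpha_j(p)$ has a uniformly consistent estimator if and only if both conditions in the relevant row hold.*

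| Order | Strength | Sample size |
|---|---|---|
| $0<p<2$ | $\alpha\ge(2-p)/(2+p)$ | $\tau\ge2(1-\alpha)/p$ |
| $p=2$ | none | none |
| $p>2$, not an even integer | $\alpha\ge1/2-1/p$ | $\tau\ge1-\alpha$ |
| $p=4,6,\dots$ | $\alpha\ge1/2-1/p$ | $\tau\ge1-\alpha-2(1-\xi_p)/p$ |

*Here $\xi_p$ is the larger of $1/2$ and $\max_{k\ne j}\{\alpha_k-p(\alpha_k-\alpha)_+\}$.*

Thus order two is the only order that can be estimated for arbitrarily weak factors. The case $p=1$ does not conflict with Bailey et al. (2016), whose cross-sectional averages rely on loadings with nonzero mean.

We now describe the estimators. Keep every $\lceil\log^2d\rceil$-th observation, and divide these into a fixed number of blocks of equal size $n$. For a block $X\in\mathbb R^{d\times n}$, let $V$ hold the top $r$ unit eigenvectors of $X^\top X$, and put $\hat A=XV/\sqrt n$. This is the matrix $\hat Q\hat D^{1/2}$ of Chen and Lam, computed by principal components. Write $\hat A_l=(\hat a^{(l)}_{ik})$ for its value on block $l$, and define

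$$\tilde\alpha_j(p)=\begin{cases}\log_d\big|\sum_i\prod_{l=1}^p\hat a^{(l)}_{ij}\big|,&p\text{ an even integer},\\[2pt] \log_d\sum_i|\hat a^{(1)}_{ij}|^p,&\text{otherwise.}\end{cases}$$

This estimator uses none of the exponents.

**Theorem 2.** *Under (A1)–(A3), if the inequalities in the relevant row of Corollary 1 are strict, then $\tilde\alpha_j(p)-\alpha_j(p)=o_{\mathbb P}(1/\log d)$ uniformly over $\mathcal P$.*

For even $p$ this covers cases with $\alpha+\tau<1$, where the noise in each estimated column is much longer than $a_j$ itself.

To attain $\Delta(p)$ in general, we align the blocks and search over small rotations. Label the blocks $*,0,1,2,\dots$. Fix a small $\varepsilon>0$, and put

$$\eta=d^{-\omega/2},\qquad\rho_k=d^{-\tau/2-(\alpha_k-\alpha)_+}.$$

Let $\mathcal G$ consist of the $g\in\mathbb R^r$ with $g_j=1$ and, for $k\ne j$, $g_k\in d^{-1-\gamma}\mathbb Z$ and $|g_k|\le d^\varepsilon\rho_k$. For $g\in\mathcal G$ define

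$$y=\eta^{-1}\hat A_*g,\qquad y^{(l)}=\hat A_l(\hat A_0^\top\hat A_l)^{-1}\hat A_0^\top y .$$

A *level set* is a set $S=\{i:|y_i|\le z\}$ with $z>0$. Put $\hat M_0=d$ and, for even $s\ge2$,

$$\hat M_s(g,S)=\sqrt d+\Big|\sum_{i\in S}\prod_{l=1}^sy_i^{(l)}\Big| .$$

Using the level $z=d^\varepsilon$, let

$$\Psi(g)=\sum_{i\notin S}|y_i|^p+\hat M_{2q}^{1-\delta}\hat M_{2q+2}^{\delta},\qquad
\hat\alpha=\max\Big\{\min_{g\in\mathcal G}\log_d\Psi(g)-\frac{p\omega}2,\;C,\;R\Big\}-\Delta(p).\tag{2}$$

The same statistics tell us how many series a factor affects. Write this number as $\|a_j\|_0=d^\beta$, and add one assumption.

- **(A4)** (Comparable loadings) *$\|a_j\|_0\max_ia_{ij}^2\le K\|a_j\|_2^2$.*

Under (A4), $\beta$ ranges from $\alpha$ for a local factor to $1$ for a fully spread one.

**Theorem 3.** *Assume (A1)–(A4), and let $\beta^*=2(\alpha+\omega)-1/2$.*

*(a) $\min\{\beta,\beta^*\}$ has a uniformly consistent estimator.*

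*(b) If $\beta^*<\beta_0<\beta_1\le1$, there are two priors under which $\beta$ tends in probability to $\beta_0$ and to $\beta_1$, while the total variation distance between the laws of the data tends to zero.*

*Hence $\beta$ has a uniformly consistent estimator if and only if $\alpha+\omega\ge3/4$.*

Selecting series one at a time requires loadings larger than $T^{-1/2}$, that is, $\beta<\alpha+\tau$. Under (A3) the limit $\beta^*$ is strictly larger than $\alpha+\tau$.

## 3 Extension to Matrix Factor Models

Consider

$$X_t=A_1F_tA_2^\top+E_t,\qquad A_k\in\mathbb R^{d_k\times r_k},$$

with $d_1=d$, $d_2=\lfloor d^\kappa\rfloor$, $\kappa>0$, and $T=\lfloor d^\tau\rfloor$. Let $\alpha_{k,1}\ge\dots\ge\alpha_{k,r_k}$ be the strengths in mode $k$, all in $(0,1]$. Put $\gamma=\kappa\alpha_{2,1}$, and take $K$ large in terms of $r_1$ and $r_2$.

- **(B1)** (Loadings) *Each $A_k$ satisfies (A1) in dimension $d_k$. The identifiability condition of Chen and Lam holds: $\operatorname{tr}(A_1^\top A_1)/(r_1d_1)=\operatorname{tr}(A_2^\top A_2)/(r_2d_2)$. Accordingly, $1-\alpha_{1,1}=\kappa(1-\alpha_{2,1})$.*
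- **(B2)** (Factors and noise) *$\operatorname{vec}F_t$ and $\operatorname{vec}E_t$ satisfy (A2).*
- **(B3)** (Model parameters) *$2\alpha_{1,r_1}+\tau+\gamma>1$ and $\alpha_{1,1}+\gamma>\max\{1,\kappa-\tau\}$.*

Assumption (B3) follows from condition (M5) of Chen and Lam. We state the result for the first mode, and the second follows by transposition.

**Theorem 4.** *Assume (B1)–(B3), and let $\alpha_{1,j}<1$ differ from the other strengths in the first mode. Then Theorem 1 holds for column $j$ of $A_1$, with $r=r_1$, $\alpha_k=\alpha_{1,k}$ and $\gamma=\kappa\alpha_{2,1}$. If this column is also required to satisfy (A4), Theorem 3 holds with the same substitutions.*

The second mode therefore acts as $d^\gamma$ times as many observations in $N$, and it lowers $C$. It leaves $R$ unchanged, because the rotation is learned only from the $T$ realizations of the factors.

## 4 Examples

The values below are computed from the theorems.

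**One factor.** Let $\alpha=0.6$ and $\tau=0.3$. Then $\Delta(1)=1/16$, and $\Delta(p)=\delta(1-\delta)/20$ for $2\le p\le10$. The error vanishes at $p=2,4,6,8,10$ and is positive in between. The exponent $\beta$ is estimable under (A4). With $\tau=0.1$, values of $\beta$ above $0.9$ cannot be told apart.

**Two weak factors.** Setting (II) of Chen and Lam has strengths $0.8$ and $0.6$, and their condition (V5) allows $\tau\ge0.6$. The order-one strength of the second factor is estimable only for $\tau\ge0.8$.

**A matrix model.** Their Setting (I) has strengths $1$ and $0.6$ in both modes. Take $d_1=d_2$, so that $\gamma=1$. The order-one strength of the weak factor is now estimable for every $\tau>0$. At $p=1/2$, sampling noise stops mattering at $\tau=0.6$, but rotation prevents consistency until $\tau=0.8$.

## 5 Appendix

We prove Theorems 1 and 3 for the more general model $x_t=Af_t+\sigma e_t$, with $\sigma=d^{-\gamma/2}$ and $\gamma\ge0$. Assumption (A3) is replaced by

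$$2\alpha_r+\omega>1.\tag{3}$$

Put

$$\theta=a_j/\eta,\qquad m=\alpha+\omega,\qquad\phi=\tau-\gamma-\alpha,\qquad\zeta=\log_d\|\theta\|_p^p=\alpha_j(p)+p\omega/2 .$$

A prime on $L,N,C$ or $R$ means that $p\omega/2$ is added. Then $\|\theta\|_2^2\asymp d^m$, $N'=\Phi(L')$ and $C'=(1-p/2)_++p\phi/2$. By (3),

$$m>1/2,\qquad\phi<\min\{m,2m-1\}.\tag{4}$$

For all $p>0$ we use $\|u+v\|_p^p\lesssim\|u\|_p^p+\|v\|_p^p$ and $\|u\|_p^p\le d^{(1-p/2)_+}\|u\|_2^p$.

### 5.1 Lower bounds

All examples are independent over time, with $\operatorname{Var}e_t=I$ unless stated otherwise. Fix disjoint sets $J_0,\dots,J_r$ of size $\lfloor d/(r+1)\rfloor$. The *local* version of column $k$ equals one on $\lfloor d^{\alpha_k}/(r+1)\rfloor$ coordinates of $J_k$. The *dense* version equals $d^{(\alpha_k-1)/2}$ on $J_k$. Both vanish elsewhere.

One version has order-$p$ strength $U_k+o(1)$. For $k=j$ the other, denoted $a^-$, has order-$p$ strength $L+o(1)$. Columns not mentioned below are dense. Our priors give the model class probability tending to one, so they may be conditioned on it.

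**Lemma 1.** *Let $\pi_0,\pi_1$ be symmetric laws on $[-1,1]$ whose moments differ by $o(d^{-1/2})$, uniformly in the order. Draw $\theta_i$, $i\in J_0$, independently from $\pi_0$ or from $\pi_1$, keeping all other loadings fixed. Then the total variation distance between the two laws of the data tends to zero.*

*Proof.* We use the Hermite argument of Cai and Low (2011). Reveal the factors. The sufficient statistics are then independent $\mathcal N(\sqrt Q\,\theta_i,1)$ variables, $i\in J_0$, where $Q=(\eta/\sigma)^2\sum_tf_{tj}^2=O_{\mathbb P}(1)$.

Let $\mu_{b,k}$ be the $k$-th moment of $\pi_b$. Relative to the standard normal law, one statistic has density $\sum_kQ^{k/2}\mu_{b,k}\mathrm{He}_k/k!$. By symmetry this density is at least $e^{-Q/2}$. The $\chi^2$ divergence for one coordinate is therefore at most

$$e^{Q/2}\sum_kQ^k(\mu_{1,k}-\mu_{0,k})^2/k!=e^{3Q/2}\,o(1/d).$$

Taking the product over at most $d$ coordinates proves the claim. $\square$

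*Proof of Theorem 1(b).* For each $Z\in\{C,R,N\}$ exceeding $L$ and each small $\varepsilon$, we construct two priors whose data laws merge in total variation. With probability tending to one, $\alpha_j(p)\le L+\varepsilon$ under the first and $\alpha_j(p)\ge Z-\varepsilon$ under the second. Under one of them, any estimator errs by at least $(Z-L)/2-\varepsilon$ with probability at least $1/2-o(1)$.

*The term $C$.* Take $u$ supported on $J_0$ with $\|u\|_2=\sigma^2/(8\|a^-\|_2)$. Let it be constant on $J_0$ if $p<2$, and supported on one coordinate otherwise. Then $\|u\|_p^p\asymp d^C$. The matrix

$$\Theta=a^-u^\top+u(a^-)^\top+uu^\top$$

has norm at most $\sigma^2/2$ for large $d$. The model with $a_j=a^-$ and noise covariance $\sigma^2I+\Theta$ has exactly the same law as the model with $a_j=a^-+u$ and noise covariance $\sigma^2I$.

*The term $R$.* Let $k$ attain the maximum in $R$. Take $a_j=a^-$ and the version of $a_k$ with strength $U_k+o(1)$. Rotate both columns in their common plane by an angle $\vartheta$ with

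$$\sin^2\vartheta=d^{-\tau-|\alpha_k-\alpha|}/\log d .$$

Let $\varrho=(\|a_j\|_2^2+\sigma^2)/(\|a_k\|_2^2+\sigma^2)$. The Kullback–Leibler divergence between the two samples is

$$\tfrac T2(\varrho+\varrho^{-1}-2)\sin^2\vartheta\to0 .$$

Each rotated column is $\cos\vartheta$ times itself plus a vanishing multiple of the other, so (A1) still holds. For column $j$ this multiple is $\rho_kd^{o(1)}$. The supports are disjoint, so its order-$p$ strength is $\max\{L,R\}+o(1)$.

*The term $N$.* If $N>L$, then $p\ne2$ and $L'<1$. Put $D=1-(2q/p)(1-L')$, so that $D\ge L'$. For $p<2$ we have $D=1$. For $p>2$ we have $m<1$, $L'=1-p(1-m)/2$ and $D=1-q(1-m)$. We apply Lemma 1, with $a_j$ equal to zero outside $J_0$ if $p>2$, and equal to the local column there if $p<2$.

Suppose first that $D\le1/2$, so that $p>2$ and $N'=1/2$. Let $\pi_0$ be uniform on $\{\pm d^{(m-1)/2}\}$. Let $\pi_1$ be its mixture with the uniform law on $\{\pm1\}$, the latter having weight $d^{-1/2-\varepsilon}$. Lemma 1 applies. The entries $\pm1$ contribute $o_{\mathbb P}(d^m)$ to $\|\theta\|_2^2$, and they raise $\zeta$ to at least $1/2-\varepsilon-o_{\mathbb P}(1)$.

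Now suppose $D>1/2$. Then $N>L$ forces $\delta>0$ and $D>L'$. Put $Y=\max\{L',1/2\}$, so that $Y<D$ and $N'=(1-\delta)D+\delta Y$. Define

$$x_-=d^{m-1},\qquad x_*=d^{Y-D-\varepsilon},\qquad x_+=d^{-\varepsilon}.$$

We have $x_*\ll x_+$ and $dx_-^q=d^D$. If $q\ge1$, then also $x_-\ll x_*$ for small $\varepsilon$, because $Y-D\ge-\delta(1-m)$.

Let $v=0$ if $L'\le1/2$, and $v=\lceil1/\varepsilon\rceil$ otherwise. Consider the three groups of nodes

$$\{ix_-:0\le i\le q\},\qquad\{x_*\},\qquad\{ix_+:1\le i\le v\}.$$

The divided-difference weights $w(x)=\prod_{x'\ne x}(x-x')^{-1}$ annihilate all polynomials of degree at most $q+v$. After normalization, their positive and negative parts are therefore probability laws with equal moments up to that degree. Call $\nu_1$ the one that charges $x_*$, and $\nu_0$ the other. By the formula for $w$, a node in the three groups has mass of order

$$1,\qquad(x_-/x_*)^q,\qquad x_-^qx_*/x_+^{q+1},\tag{5}$$

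respectively, under the law that charges it. Let $\pi_b$ be the law of $\pm\sqrt x$, with $x\sim\nu_b$ and a fair sign.

If $v>0$, the unmatched moments are at most $(vx_+)^v\lesssim d^{-1}$. If $v=0$, they are $O(x_-^qx_*)=O(d^{-1/2-\varepsilon})$. Thus Lemma 1 applies.

By (5), the first and third groups contribute $O(d^{L'})$ to $\mathbb E\|\theta\|_p^p$. So does the local part when $p<2$. Hence $\zeta\le L'+\varepsilon$ with probability tending to one under $\pi_0$. Under $\pi_1$, the number of entries at $x_*$ is binomial with mean of order $d^Dx_*^{-q}\to\infty$. These entries contribute an amount of order $d^Dx_*^\delta=d^{N'-\delta\varepsilon}$.

It remains to check (A1). If $q=0$, the entries on $J_0$ contribute $O(d^{Y-\varepsilon})=o(d^m)$ to $\mathbb E\|\theta\|_2^2$, so the local part determines the norm. If $q\ge1$, then $\nu_0$ and $\nu_1$ have the same mean, which is of order $x_-$ by (5). Multiply all nodes by a factor of order one to make this mean exactly $x_-$. No order above changes. Then $\|\theta\|_2^2$ has mean $|J_0|x_-\sim d^m/(r+1)$ and variance at most its mean, so it concentrates. $\square$

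*Proof of Theorem 3(b).* Let $a_j$ vanish outside $J_0$. Let $\pi_b$ give total mass $d^{\beta_b-1}$ to $\pm d^{(m-\beta_b)/2}$, equally divided, and the rest to zero. Since $\beta_b>2m-1/2>m$, it is supported in $[-1,1]$. The second moments agree, and all higher moments are at most $d^{2m-\beta_b-1}=o(d^{-1/2})$. Lemma 1 applies. Binomial concentration gives (A1) and $\beta\to\beta_b$, and (A4) holds because the nonzero loadings have equal modulus. $\square$

### 5.2 Upper bounds

**Reduction to independent data.** Stack the retained vectors $(f_t,e_t)$. Their covariance differs from its block diagonal part by at most $KT\sqrt{d+r}\,e^{-\log^2d/K}\to0$ in Frobenius norm. The block diagonal part is at least $K^{-1}I$, so the two Gaussian laws merge in total variation. We may therefore treat the retained observations as independent, with $n=d^{\tau+o(1)}$.

Call an event *very likely* if its complement has probability $O(d^{-c})$ for every $c$, uniformly over the model class and any deterministic vectors involved. Write $Z_1\prec Z_2$ if $|Z_1|\le d^cZ_2$ is very likely for every $c>0$. Such bounds survive unions over polynomially many events. Bounds on random quantities written with $\lesssim$ or $o(\cdot)$ hold on a very likely event.

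**Population eigenvectors.** Write $\operatorname{Var}x_t=AA^\top+\Sigma$, with $\|\Sigma\|\le K\sigma^2$. Its top eigenvalues satisfy $\lambda_k\asymp d^{\alpha_k}$, and the others are at most $K\sigma^2$. Let $B=(b_1,\dots,b_r)$ hold corresponding eigenvectors, scaled so that $B^\top B=\Lambda=\operatorname{diag}(\lambda_k)$.

From $\lambda_kb_k=AA^\top b_k+\Sigma b_k$ and $\|A^\top b_k\|_2\le\lambda_k$ we get $\|b_k\|_\infty\lesssim1$. The $j$-th eigenvalue has a gap of order $d^\alpha$. Hölder's, Weyl's and the Davis–Kahan inequalities then give, for a suitable sign,

$$\|b_k\|_p^p\lesssim d^{U_k},\qquad\|(b_j-a_j)/\eta\|_2^2\lesssim\sigma^4d^{-\alpha}\eta^{-2}=d^\phi.\tag{6}$$

**Lemma 2.** *For each block, very likely $\hat A=(B+\Xi)H$, where:*

*(a) $B^\top\Xi=0$, and $\|\Xi^\top w\|_2\prec\eta\|w\|_2$ for every deterministic $w$;*

*(b) $H^\top H=I+o(1)$, $|H_{ik}|\lesssim d^{-(\alpha_i-\alpha_k)_+}$ for all $i,k$, and $H_{kj}\prec\rho_k$ for $k\ne j$.*

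*Proof.* Projecting on the span of $B$ gives $X=BG^\top+\mathcal E$ with $B^\top\mathcal E=0$. Here $G\in\mathbb R^{n\times r}$ is standard Gaussian and independent of $\mathcal E$. The columns of $\mathcal E$ are independent Gaussian vectors with a common covariance of norm at most $K\sigma^2$.

Put $W=\mathcal E^\top\mathcal E-\mathbb E\,\mathcal E^\top\mathcal E$. The subtracted matrix is a multiple of $I_n$, so $V$ holds the top eigenvectors of $G\Lambda G^\top+W$. Bernstein's inequality on a $1/4$-net of the sphere shows that very likely $\|W\|\le\bar w$, where $\bar w$ is a constant times $\sigma^2(\sqrt{dn}+n)$. By (3), $\bar w=o(n\lambda_r)$. Also $G^\top G/n=I+o(1)$. Hence the top eigenvalues are $\mu_k=n\lambda_k(1+o(1))$.

Set $H=G^\top V/\sqrt n$, $Z_k=(I-W/\mu_k)^{-1}$ and $Y_{ik}=n\lambda_iH_{ik}/\mu_k$. The eigenvector equation reads

$$V_{\cdot k}=n^{-1/2}Z_kGY_{\cdot k}.\tag{7}$$

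Since $Z_k=I+o(1)$, it gives $Y^\top Y=I+o(1)$ and $H=Y+o(1)$. Together with the definition of $Y$, this proves the first two claims in (b).

Expand $Z_k=\sum_{\nu\ge0}(\bar w/\mu_k)^\nu(W/\bar w)^\nu$. The terms with $\nu>\log^2d$ are smaller in total than any power of $d$. For the others, note that a column $G_i$ of $G$ is independent of $\mathcal E$ and of the other columns. Gaussian tail bounds for each term give

$$G_{i'}^\top Z_kG_i\prec\sqrt n\quad(i'\ne i),\qquad w^\top\mathcal EZ_kG_i\prec\|\mathcal E^\top w\|_2\prec\sigma\sqrt n\,\|w\|_2.\tag{8}$$

With $\Xi=n^{-1/2}\mathcal EVH^{-1}$, part (a) follows from (7) and (8).

Finally, multiply (7) for column $j$ by $G_k^\top/\sqrt n$, where $k\ne j$. By (8),

$$\Big(\frac{\mu_j}{n\lambda_k}-1+o(1)\Big)Y_{kj}\prec n^{-1/2}.$$

The ratio $\mu_j/(n\lambda_k)$ tends to $0$ or $\infty$. Hence $H_{kj}\prec n^{-1/2}\min\{1,\lambda_j/\lambda_k\}$, as required. $\square$

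**Lemma 3.** *Let $s\geq2$ be even. Let $S\subset[d]$, a vector $h$ and boundedly many vectors $u_k$ be deterministic. Suppose that*

$$y^{(l)}=h+\sum_kc_{lk}u_k+\eta^{-1}\Xi_lz_l,\qquad l\in[s],$$

*where the $\Xi_l$ come from distinct blocks. The coefficients may be arbitrarily dependent, with $c_{lk}\prec1$ and $\|z_l\|_2\prec1$. Put $M=\sum_{i\in S}h_i^s$ and $F=\sqrt d+\max_k\|u_k\|_s^s$. Then*

$$\sum_{i\in S}\prod_{l=1}^sy_i^{(l)}-M\prec M^{1-1/s}F^{1/s}+F .$$

*Proof.* Expand the product and take the coefficients outside the sum over $i$. Each term contains $v$ columns from distinct matrices $\eta^{-1}\Xi_l$, for some $0\le v\le s$. It also contains the entrywise product $w$ of $s-v$ deterministic vectors, restricted to $S$.

If $v=0$, the term is at most $\|w\|_1$. If $v\ge1$, condition on all noise columns but one. Their entries are $\prec1$ by Lemma 2(a), and the same lemma applied to the remaining column bounds the term by $\prec\|w\|_2$. Since $(v/s-1/2)_+\le v/(2s)$, in both cases the term is

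$$\prec d^{v/(2s)}\|w\|_{s/(s-v)} .$$

By Hölder's inequality, each factor $h$ thus contributes at most $M^{1/s}$ and every other factor at most $F^{1/s}$. The term containing only $h$ equals $M$. $\square$

**Lemma 4.** *Let $\varepsilon<\tau/4$. For $g\in\mathcal G$ put $c=H_*g$, $h=Bc/\eta$ and $M_s=\sum_{i\in S}h_i^s$. Parts (a) and (b) hold simultaneously for all $g\in\mathcal G$ and all level sets $S$.*

*(a) $\|y-h\|_\infty\prec1$, and $\hat M_s-M_s\prec M_s^{1-1/s}d^{1/(2s)}+\sqrt d$ for even $s\ge2$. In particular, $\log_d\hat M_s=\max\{\log_dM_s,1/2\}+o_{\mathbb P}(1)$.*

*(b) $|c_j|=1+o(1)$, $\|h-c_j\theta\|_p^p\prec d^{C'}+d^{R'+p\varepsilon}$ and $\|h-c_j\theta\|_2^2=o(d^m)$.*

*(c) Very likely, some $g^\circ\in\mathcal G$ has $\|h-c_j\theta\|_2^2\lesssim d^\phi$.*

*Proof.* (a) We have $\|c\|_2\lesssim1$ and $y-h=\eta^{-1}\Xi_*c$, which gives the first claim. Since $B^\top\Xi=0$ in every block, $y^{(l)}=\eta^{-1}(B+\Xi_l)z_l$, where

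$$(\Lambda+\Xi_0^\top\Xi_l)z_l=(\Lambda+\Xi_0^\top\Xi_*)c .$$

By independence and Lemma 2(a), both cross products have norm $\prec\eta^2\sqrt d$. By (3), this is smaller than $\lambda_r$ by a power of $d$. So the system is invertible, $\|z_l\|_2\lesssim1$, and $\|\Lambda(z_l-c)\|_2\prec\eta^2\sqrt d$.

Thus $y^{(l)}$ has the form in Lemma 3, with $u_k=\eta\sqrt d\,b_k/\lambda_k$. Again by (3), $\|u_k\|_\infty\lesssim1$ and $\|u_k\|_2^2\lesssim\sqrt d$, so $F\asymp\sqrt d$. Apply Lemma 3 conditionally on block $*$, and take a union over the polynomially many pairs $(g,S)$.

(b) Lemma 2(b) gives $|H_{jj}|=1+o(1)$ and $|H_{ik}|\rho_k\lesssim\rho_i$. Hence $|c_j|=1+o(1)$, and $c_i\prec d^\varepsilon\rho_i$ for $i\ne j$. Now

$$h-c_j\theta=c_j(b_j-a_j)/\eta+\sum_{i\ne j}c_ib_i/\eta .$$

Both bounds follow from (4), (6) and $\rho_i^2\lambda_i\lesssim d^{\alpha-\tau}$.

(c) Write $H=H_*$, let $\iota$ be the $j$-th coordinate vector, and put $P=\operatorname{diag}(d^{(\alpha_k-\alpha)_+})$. By Lemma 2(b), $\tilde H=PHP^{-1}$ has bounded entries and determinant $\pm1+o(1)$. Its inverse is therefore bounded.

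Also $\|\tilde H\iota-H_{jj}\iota\|_2\prec d^{-\tau/2}$, so $\|\tilde H^{-1}\iota-H_{jj}^{-1}\iota\|_2\prec d^{-\tau/2}$. It follows that $g=H^{-1}\iota/(H^{-1})_{jj}$ satisfies $g_k\prec\rho_k$ for $k\neq j$, and $Hg$ is a multiple of $\iota$. Round these $g_k$ towards zero onto the grid. This changes $h$ by $O(\eta^{-1}d^{-1/2-\gamma})=O(d^{\phi/2})$ in Euclidean norm, and (6) completes the proof. $\square$

*Proof of Theorem 1(a).* Put $\hat\zeta=\max\{\min_g\log_d\Psi(g),C',R'\}$. We show that, with probability tending to one,

$$\zeta-O(\varepsilon)\le\hat\zeta\le\zeta+2\Delta(p)+O(\varepsilon).\tag{9}$$

The estimator (2) then has error at most $\Delta(p)+O(\varepsilon)$. Letting $\varepsilon$ decrease slowly enough with $d$ gives the theorem.

By Lemma 4(a), $|y_i|\asymp|h_i|$ outside $S$ and $|h_i|\le2d^\varepsilon$ on $S$. Hölder's inequality gives $\sum_S|h_i|^p\le M_{2q}^{1-\delta}M_{2q+2}^\delta$, where $M_0=|S|\le d$. So $\|h\|_p^p\prec\Psi(g)$ for every $g$, and Lemma 4(b) proves the left side of (9).

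For the right side take $g=g^\circ$. The first term of $\Psi$ is $O(d^\zeta+d^{C'})$. For even $s\ge2$, Lemma 4(c) and the bound on $h$ over $S$ give

$$M_s\le d^{O(\varepsilon)}\Big(d^\phi+\sum_i\min\{|\theta_i|,1\}^s\Big).$$

The last sum is at most $d^\zeta$ for $s=2q+2$. By Hölder's inequality it is at most $d^{1-(2q/p)(1-\zeta)}$ for $s=2q$. Therefore

$$\hat\zeta\le\max\{\zeta,C',R',\Phi_\phi(\zeta)\}+O(\varepsilon).$$

Here $\Phi_\phi$ is $\Phi$ with $1/2$ replaced by $\max\{1/2,\phi\}$, except that the first maximum stays equal to $1$ when $q=0$.

We claim that $\Phi_\phi(x)\le\max\{\Phi(x),C'\}$ for $x\ge L'$. For $q=0$ this holds because $1-\delta+\delta\phi=C'$. For $q\ge1$ we may assume $\phi>1/2$. The two arguments $1-(2q/p)(1-x)$ and $x$ are at least $1-q(1-m)$ and $1-p(1-m)/2$, respectively. There are three cases, each using (4).

- If $m\ge1$, both arguments are at least $m>\phi$, so $\Phi_\phi(x)=\Phi(x)$.
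- If $m<1$ and $q=1$, both are at least $2m-1>\phi$, with the same conclusion.
- If $m<1$ and $q\ge2$, then $\phi<1$. For $x\ge1$ both arguments exceed $\phi$. For $x<1$ we have $\Phi_\phi(x)\le1<2\phi\le C'$.

Finally, $\Phi$ is 1-Lipschitz, so $\max\{x,C',R',\Phi(x)\}-x$ is nonincreasing. It equals $2\Delta(p)$ at $x=L'$. Since $\zeta\ge L'-o(1)$, the right side of (9) follows. $\square$

*Proof of Corollary 1.* By Theorem 1, consistency is equivalent to $\max\{N,C,R\}\le L$. The inequality $C\le L$ is the condition on the strength.

If $p$ is not an even integer, then $\Phi(L')\le L'$ exactly when $L'\ge1$. In that case $R'\le1\le L'$ as well, because $\gamma=0$. If $p$ is even, then $\Phi(L')=\max\{L',1/2\}$, so the condition is $L'\ge\max\{1/2,R'\}=\xi_p$. Solving for $\tau$ gives the table. For $p=2$ we always have $L'>1/2$ and $C,R<L$. $\square$

*Proof of Theorem 2.* Suppose $p$ is not an even integer, so that $L'>\max\{1,C',R'\}$. By Lemma 2 and (6),

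$$\|\hat a_j/\eta-H_{jj}\theta\|_p^p\prec d+d^{C'}+d^{R'}.$$

This is smaller than $\|\theta\|_p^p$ by a power of $d$. Hence $\|\hat a_j\|_p^p/\|a_j\|_p^p\to1$, by Minkowski's inequality for $p\ge1$ and by subadditivity for $p<1$.

For even $p$, we have $L'>\max\{1/2,C',R'\}$. Apply Lemma 3 to the vectors $\hat a_j^{(l)}/(\eta H^{(l)}_{jj})$, with $h=\theta$ and $S=[d]$. The vectors $u_k$ are $(b_j-a_j)/\eta$ and $\rho_kb_k/\eta$ for $k\ne j$. By (6), $F\lesssim\sqrt d+d^{C'}+d^{R'}$, which is smaller than $M$ by a power of $d$. So the absolute value of the product statistic, divided by $\|a_j\|_p^p$, tends to one. Taking logarithms finishes both cases. $\square$

*Proof of Theorem 3(a).* Call a pair $(g,S)$, with $S$ a level set, admissible if $\hat M_2(g,S)\ge\frac12\hat M_2(g,[d])$. Put

$$\hat\beta=2m-\log_d\min_{\text{admissible}}\hat M_4(g,S).$$

By (4) and Lemma 4, $\hat M_2=M_2+o(d^m)$, and the entries of $h$ outside the support of $\theta$ have sum of squares $o(d^m)$. An admissible pair therefore has $\sum h_i^2\gtrsim d^m$ on the intersection of $S$ with that support. By the Cauchy–Schwarz inequality, $M_4\gtrsim d^{2m-\beta}$.

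Now take $g^\circ$ and the level $z=d^\varepsilon\max\{1,\|\theta\|_\infty\}$, and write $u=h-c_j\theta$. Outside $S$ we have $|h_i|\le2|u_i|$, so these entries have sum of squares $O(d^\phi)=o(d^m)$. The pair is thus admissible. On $S$ we have $|u_i|\lesssim z$, and (A4) gives $\|\theta\|_\infty^2\lesssim d^{m-\beta}$. By (4),

$$M_4\lesssim\|\theta\|_4^4+z^2d^\phi\lesssim d^{2m-\beta+2\varepsilon}.$$

Lemma 4(a) now yields $\hat\beta=\min\{\beta,2m-1/2\}+O(\varepsilon)$ with probability tending to one. Let $\varepsilon$ decrease slowly. $\square$

### 5.3 The matrix model

*Proof of Theorem 4.* For the upper bounds, thin the series as before and set aside one more block. Stack its matrices vertically into an $nd\times d_2$ matrix $\mathbb S+\mathbb W$, with signal $\mathbb S$ and noise $\mathbb W$. A Gaussian tail bound on nets gives $\|\mathbb W\|\lesssim\sqrt{nd}+\sqrt{d_2}$. Uniformly in $v$,

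$$\|\mathbb Sv\|_2^2=(1+o(1))\,n\operatorname{tr}(A_1^\top A_1)\,\|A_2^\top v\|_2^2 .$$

By (B3), $\|\mathbb W\|=o(\|\mathbb S\|)$. The top right singular vector $\hat v$ satisfies $\|\mathbb S\hat v\|_2\ge\|\mathbb S\|-2\|\mathbb W\|$. Hence $w:=d^{-\gamma/2}\|A_2^\top\hat v\|_2\asymp1$.

Conditionally on $\hat v$, the remaining vectors $d^{-\gamma/2}X_t\hat v$ follow the model of Section 5.2. The loading matrix is $wA_1$ and the noise covariance is at most $K\sigma^2I$. Condition (3) is part of (B3). The factor $w$ changes order-$p$ strengths by $O(1/\log d)$ and leaves $\beta$ unchanged, so both upper bounds follow.

For the lower bounds, use the priors of Section 5.1 for $A_1$. Fix $A_2$ with dense columns on disjoint sets, as there, and let $F_t$ and $E_t$ have independent standard normal entries. The series $X_ta_{2,k}/\|a_{2,k}\|_2^2$, $k\in[r_2]$, are sufficient. They are independent vector models with loading matrix $A_1$ and noise variances at least $\sigma^2$.

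The Kullback–Leibler bound and the bound on $Q$ in Lemma 1 therefore grow by at most a constant factor. For the term $C$, add $A_2A_2^\top\otimes\Theta$ to the noise covariance. Its norm is at most $1/2$.

Finally, replace $(A_1,A_2)$ by $(cA_1,A_2/c)$, choosing $c$ so that the identifiability condition holds. By the relation between the exponents in (B1), $c$ and $1/c$ are bounded in terms of $r_1$ and $r_2$. The law of the data is unchanged, and the strengths move by $o(1)$. $\square$
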